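# Lossless LMI Tests for Poly-Quadratic Detectability and Stabilizability: A Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give finite, necessary and sufficient linear matrix inequality (LMI) tests for poly-quadratic detectability and stabilizability of two classes of discrete-time polytopic linear parameter-varying (LPV) systems. The input matrix is constant and, for necessity, the scheduling weights must cover the edges of the unit simplex. The detectability test extends that of Meijer, Dolk and Heemels to output matrices that have one varying row or depend affinely on one scalar. The stabilizability test applies to single-input systems and to two-vertex systems. Both tests recover every poly-quadratic Lyapunov function that certifies the property. We prove that this can fail for every finite set of LMIs, whatever its slack variables, once there are three vertices and two outputs or two inputs. For any number of inputs, with weights filling the simplex, we give gain-free LMIs that approximate the stabilizability margin with a tight a-priori error bound.

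## I. Introduction

A Lyapunov-based test is most informative when it finds every Lyapunov function of the chosen class, because infeasibility can then be attributed to that class alone. Linear time-invariant (LTI) systems have such tests. A triple $(A,B,C)$ is detectable, respectively stabilizable, exactly when
$$P-A^\top PA+C^\top C\succ0,\quad\text{respectively}\quad S-ASA^\top+BB^\top\succ0, \tag{1}$$
has a positive definite solution [2].

For polytopic LPV systems, the usual class is that of poly-quadratic Lyapunov functions (poly-QLFs) [3]–[5]. Meijer, Dolk and Heemels [1, Theorem 1] proved that a strictly polytopic system with vertices $A_i$ and a *constant* output matrix is poly-quadratically (poly-Q) detectable if and only if
$$P_i-A_i^\top P_jA_i+C^\top C\succ0\quad\text{for all }i,j \tag{2}$$
for some $P_i\succ0$. For poly-Q stabilizability, they obtained a parameter-dependent characterization, finite sufficient conditions, and the necessary condition
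$$S_j-A_iS_iA_i^\top+BB^\top\succ0\quad\text{for all }i,j. \tag{3}$$
They left open whether (3) is sufficient and whether a controller gains anything from knowing the next parameter value.

Their subsequent work [6] concerns certificates of nonexistence of poly-QLFs. Other approaches reduce conservatism through sequences of LMIs of growing size, based on paths or graphs [7]–[9] or on relaxations of robust LMIs [10]. To our knowledge, these results neither give a single finite test for poly-Q stabilizability nor decide whether one exists.

We answer these questions in terms of an output rank $r$ and an input rank $m$, defined in (5). For this summary, assume that the scheduling weights fill the simplex.

Firstly, we extend (2), which is the case $r=0$, to an exact condition on the $r$-dimensional faces of the simplex. For $r\le1$, it becomes a finite set of LMIs (Theorem 1).

Secondly, we prove the counterpart for stabilizability, with finite LMIs for $m\le1$ (Theorem 2). Parameter preview can always be replaced by nonlinear feedback, and by linear feedback if there are two vertices (Theorem 3). For every $m$, we bound the error of finite approximations (Theorem 4).

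Thirdly, we show that rank one is the limit. For $r=2$ and for $m=2$, there are systems whose poly-QLFs cannot be described by finitely many LMIs (Theorem 5). This proof adapts a method of Bodirsky, Kummer and Thom [16].

Section II fixes the setting. Sections III and IV treat detectability and stabilizability, and Section V gives the negative result. Section VI contains an exactly solvable example and discusses complexity. Conclusions follow in Section VII, and proofs are collected in the Appendix.

**Notation.** Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. The unit simplex in $\mathbb R^N$ is $\mathbb X$, and $\mathbb X_s$ consists of its points with at most $s+1$ nonzero entries. Thus $\mathbb X_0$ is the set of unit vectors $\mathbf e_i$ and $\mathbb X_1$ is the union of the edges. For matrices $M_i$, we write $M[\mu]=\sum_i\mu_iM_i$. Further, $\operatorname{He}(M)=M+M^\top$, $\mathbf 1$ is an all-ones vector, $\otimes$ and $\circ$ are the Kronecker and entrywise products, and $\star$ is a block determined by symmetry.

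## II. Model class and preliminaries

The systems under study are
$$x_{k+1}=A(p_k)x_k+Bu_k,\qquad y_k=C(p_k)x_k, \tag{4}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $y_k\in\mathbb R^{n_y}$. Every sequence $\mathbf p=(p_k)_{k\ge0}$ in a compact set $\mathbb P$ is admissible. For a continuous map $\xi:\mathbb P\to\mathbb X$, we have $A(\pi)=A[\xi(\pi)]$ and $C(\pi)=C[\xi(\pi)]$.

**Definition 1.** The system (4) is *$s$-strict* if $\mathbb X_s\subseteq\xi(\mathbb P)$. Its *output rank* and *input rank* are
$$r=\max_x\operatorname{rank}\big[(C_2-C_1)x\ \cdots\ (C_N-C_1)x\big],\qquad m=\min\{\operatorname{rank}B,\,N-1\}. \tag{5}$$

The strictly polytopic systems of [1] are the $0$-strict ones with $r=0$. If $\xi(\mathbb P)=\mathbb X$, the system is $s$-strict for all $s$. We have $r\le1$ if only one row of $C$ varies, if $C$ depends affinely on one scalar, or if $N=2$. We have $m\le1$ if $n_u=1$ or $N=2$.

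### A. Poly-quadratic detectability and stabilizability

For $P_i\succ0$, write $S_i=P_i^{-1}$, $V_i(x)=x^\top P_ix$, $P(\pi)=P[\xi(\pi)]$ and $V(\pi,x)=x^\top P(\pi)x$. We call $V$ a poly-QLF for $x_{k+1}=\mathcal A(k,\mathbf p)x_k$ if, for some $a>0$,
$$P(p_k)-\mathcal A(k,\mathbf p)^\top P(p_{k+1})\mathcal A(k,\mathbf p)\succeq aI\quad\text{for all }k,\mathbf p. \tag{6}$$
As in [1], gains may depend on the whole parameter sequence. The observer $\hat x_{k+1}=A(p_k)\hat x_k+Bu_k+L(k,\mathbf p)(C(p_k)\hat x_k-y_k)$ has error dynamics with
$$\mathcal A(k,\mathbf p)=A(p_k)+L(k,\mathbf p)C(p_k), \tag{7}$$
and the feedback $u_k=K(k,\mathbf p)x_k$ gives
$$\mathcal A(k,\mathbf p)=A(p_k)+BK(k,\mathbf p). \tag{8}$$

**Definition 2.** Let $\mathcal D$ be the cone of positive definite tuples $(P_i)$ for which (6) holds with (7) and some $L$. Let $\mathcal S$ be the cone of positive definite tuples $(S_i)$ for which (6) holds with (8) and some $K$. The system is *poly-Q detectable* if $\mathcal D\ne\emptyset$ and *poly-Q stabilizable* if $\mathcal S\ne\emptyset$.

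For strictly polytopic systems, these are the notions of [1].

### B. Lossless tests

**Definition 3.** Consider finitely many strict or non-strict LMIs in $(P_i)$ and any number of slack variables. They form a *lossless detectability test* if $\mathcal D$ consists exactly of the positive multiples of the tuples occurring in their solutions. A *lossless stabilizability test* is defined likewise, with $(S_i)$ and $\mathcal S$.

Positive definiteness of the tuple is always included among the LMIs. Feasibility of a lossless test is necessary and sufficient for the property concerned.

## III. Observer design and detectability

When $C$ varies, checking the vertices is not enough. For example, the scalar system with $A=2$ and $C(\pi)=\pi\in[-1,1]$ satisfies the vertex inequalities but is undetectable at $\pi=0$. The output rank determines which faces must be added. Define
$$\Phi^j_{il}=\tfrac12(P_i+P_l)-A_i^\top P_jA_l+C_i^\top C_l .$$

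**Theorem 1.** *For $P_i\succ0$, $i\in\mathcal N$, consider the following statements.*

*(T1.1) $(P_i)\in\mathcal D$.*

*(T1.2) A positive multiple of $(P_i)$ satisfies*
$$\Phi_j(\mu):=P[\mu]-A[\mu]^\top P_jA[\mu]+C[\mu]^\top C[\mu]\succ0\quad\text{for all }j\in\mathcal N,\ \mu\in\mathbb X_r. \tag{9}$$

*(T1.3) A positive multiple of $(P_i)$ satisfies, for some $X^j_{il}\in\mathbb R^{n_x\times n_x}$,*
$$\begin{bmatrix}\Phi^j_{ii}&\star\\X^j_{il}&\Phi^j_{ll}\end{bmatrix}\succ0,\qquad \operatorname{He}(\Phi^j_{il}-X^j_{il})\succ0\quad\text{for all }j\text{ and }i<l. \tag{10}$$

*Then (T1.2) implies (T1.1), with the gain*
$$L(k,\mathbf p)=-A(p_k)\big(P(p_k)+C(p_k)^\top C(p_k)\big)^{-1}C(p_k)^\top \tag{11}$$
*formed from the multiple in (T1.2). The converse holds if (4) is $r$-strict. If $r\le1$, then (T1.2) and (T1.3) are equivalent. In particular, (10) is a lossless detectability test for every $r$-strict system with $r\le1$.*

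For $r=0$, (9) is (2), so the test of [1, Theorem 1] is a special case. The gain (11) uses only the current parameter. Slack variables like those in (10) are known from sufficient conditions for fuzzy systems [11]. They lose nothing here because, for $r\le1$, the inequality can be checked on each edge separately.

## IV. Controller design and stabilizability

### A. Poly-Q stabilizability analysis

The characterization in [1, Theorem 2] involves $P(\pi)^{-1}$, which is affine in neither $(P_i)$ nor $(S_i)$. We replace it by
$$\Psi_i(\mu):=\operatorname{diag}\{S_j/\mu_j\}_{j:\,\mu_j>0}-\mathbf 1\mathbf 1^\top\otimes\big(A_iS_iA_i^\top-BB^\top\big)\succ0. \tag{12}$$
For fixed $\mu$, this is an LMI in $(S_i)$ without gains or slack variables. At $\mu=\mathbf e_j$, it is (3).

**Theorem 2.** *For $S_i\succ0$, $i\in\mathcal N$, consider the following statements.*

*(T2.1) $(S_i)\in\mathcal S$.*

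*(T2.2) A positive multiple of $(S_i)$ satisfies (12) for all $i\in\mathcal N$ and $\mu\in\mathbb X_m$.*

*(T2.3) For all $i\in\mathcal N$ and $x\ne0$,*
$$\min_u\max_{j\in\mathcal N}V_j(A_ix+Bu)<V_i(x). \tag{13}$$

*(T2.4) There are $Y_{ijl}\in\mathbb R^{n_u\times n_x}$ such that*
$$\begin{bmatrix}S_i&\star\\A_iS_i+BY_{ijl}&S_h\end{bmatrix}\succ0\quad\text{for all }i,\ j<l\text{ and }h\in\{j,l\}. \tag{14}$$

*Then (T2.2) $\Leftrightarrow$ (T2.3) $\Rightarrow$ (T2.1), and these three are equivalent if (4) is $m$-strict. If $m\le1$, then (T2.3) $\Leftrightarrow$ (T2.4). In particular, (14) is a lossless stabilizability test for every $m$-strict system with $m\le1$.*

Thus the single-input test uses one gain for each current vertex and each *pair* of possible next vertices. Under (T2.3), the preview gain of [1],
$$K(k,\mathbf p)=-B^\top\big(P(p_{k+1})^{-1}+BB^\top\big)^{-1}A(p_k), \tag{15}$$
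achieves (6) when formed from any sufficiently small positive multiple of $(S_i)$.

### B. Poly-Q stabilizing controller synthesis

The next parameter value, which (15) needs, is often unavailable. The standard alternative is a gain $\sum_i\xi_i(p_k)K_i$ with $K_i=Y_iP_i$, where
$$\begin{bmatrix}S_i&\star\\A_iS_i+BY_i&S_j\end{bmatrix}\succ0\quad\text{for all }i,j. \tag{16}$$
This is [1, (T4.3)], a slack-free form of the condition in [3].

**Theorem 3.** *Suppose that (T2.3) holds, and let $\kappa_i(x)$ be the least-norm minimizer in (13).*

*(T3.1) For some $\rho<1$, the feedback*
$$u_k=\sum_i\xi_i(p_k)\kappa_i(x_k) \tag{17}$$
*gives $V(p_{k+1},x_{k+1})\le\rho V(p_k,x_k)$ along all trajectories.*

*(T3.2) There are matrices $K_i$ with*
$$(A_i+BK_i)^\top P_j(A_i+BK_i)\prec(m+1)P_i\quad\text{for all }i,j. \tag{18}$$
*If $N=2$, the factor $m+1$ can be replaced by $1$.*

*Conversely, if (4) is $0$-strict and some feedback $u_k=\kappa(p_k,x_k)$ makes $V$ decrease strictly whenever $x_k\neq0$, then (T2.3) holds.*

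Hence, for $m$-strict systems, linear feedback with unlimited preview and nonlinear feedback without preview admit the same poly-QLFs. For a single-input system that is only $0$-strict, (14) remains exact for the second class of feedback laws.

The minimax exchange behind this result is in the spirit of Blanchini's comparison of gain-scheduled and robust feedback in continuous time [13]. The proof of (18) borrows the determinant weights of volume sampling [14].

**Remark 1.** The sufficient conditions [1, Theorem 3] and [1, (T4.4)] both imply (16), as shown in the Appendix. They therefore gain nothing from preview. For $1$-strict systems with $N=2$, (16) coincides with (14) and is lossless. This confirms, for two vertices, what the numerical results in [1, Section V] suggested.

### C. Finite approximations for any input rank

Replace every $A_i$ by $\gamma A_i$, and define three suprema over $\gamma>0$:

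- $\gamma^\star$ for solvability of (T2.3), which is the poly-Q stabilizability margin if (4) is $m$-strict;
- $\gamma_{\rm lin}$ for feasibility of (16);
- $\gamma_q$, with $q$ a positive integer, for feasibility of (12) for all $i$ and all $\mu$ in the finite grid $\mathbb X_m\cap\frac1q\mathbb Z^N$.

In particular, $\gamma_1$ is the margin of (3).

**Theorem 4.** *For every system (4) and every $q>m$,*
$$\sqrt{1-m/q}\;\gamma_q\le\gamma^\star\le\gamma_q,\qquad \gamma_{\rm lin}\le\gamma^\star\le\sqrt{m+1}\;\gamma_{\rm lin}. \tag{19}$$
*For each $q>m\ge1$, the factor $\sqrt{1-m/q}$ is the best possible. For each $m\ge1$, there is a system with $\xi(\mathbb P)=\mathbb X$, $\gamma^\star\le1$ and $\gamma_q=\infty$ for all $q\le m$.*

The factors in (19) depend only on $m$ and $q$. The last assertion shows that (3) is not sufficient, even up to a constant factor and with a single input.

## V. Systems without a lossless test

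By Theorems 1 and 2, the cones $\mathcal D$ and $\mathcal S$ are convex when $\xi(\mathbb P)=\mathbb X$. One might therefore expect that enough slack variables always produce a lossless test. However, Scheiderer [15] showed that convex semialgebraic sets need not be projections of LMI solution sets. In our setting, this happens at the first rank not covered above.

**Theorem 5.** *Among the systems with $N=3$ and $\xi(\mathbb P)=\mathbb X$, there is*

*(T5.1) one with $n_x=12$ and $n_y=r=2$ that has no lossless detectability test;*

*(T5.2) one with $n_x=14$ and $n_u=m=2$ that has no lossless stabilizability test.*

*Consequently, for an integer $s\ge0$, all systems with $\xi(\mathbb P)=\mathbb X$ and $r\le s$ have a lossless detectability test if and only if $s\le1$. The same holds for stabilizability with $m\le s$.*

The theorem needs no complexity assumption, and it allows the size and coefficients of the LMIs to depend arbitrarily on the system. It concerns descriptions of the whole cone in the variables of Definition 3. It does not exclude tests that only decide nonemptiness, or the general nonlinear changes of variables studied in [17].

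## VI. Numerical example

Let $b_1,b_2,b_3\in\mathbb R^2$ be unit vectors with zero sum. Consider the single-input system with $x=(z,v)\in\mathbb R^2\times\mathbb R$, $N=4$, $\xi(\mathbb P)=\mathbb X$ and
$$A_jx=\big((v-b_j^\top z)b_j,\,0\big)\ \ (j\le3),\qquad A_4x=\big(\tfrac34z,\,0\big),\qquad Bu=(0,u). \tag{20}$$

### A. Comparison of different conditions

The margins in Table I are derived analytically in the Appendix.

**Table I. Margins for (20).**

| Condition | Status | Margin |
|---|---|---|
| [1, Theorem 3], [1, (T4.4)] | sufficient | at most $(4/3)^{1/2}$ |
| (16) | sufficient | $(4/3)^{1/2}\approx1.1547$ |
| (14) | necessary and sufficient | $(4/3)^{3/4}\approx1.2408$ |
| (3) | necessary | $4/3\approx1.3333$ |

The exact margin lies strictly between the earlier bounds. In particular, preview does enlarge the class of systems that linear feedback can poly-Q stabilize.

### B. Computational complexity

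Besides the Lyapunov matrices, (10) has $\frac12N^2(N-1)n_x^2$ scalar variables and (14) has $\frac12N^2(N-1)n_un_x$. The test defining $\gamma_q$ has no additional variables. It uses at most $N^{m+2}(q+1)^m$ instances of (12), each of size at most $(m+1)n_x$. For fixed $m$, relative accuracy $\epsilon$ therefore needs LMIs of size polynomial in $N$, $n_x$ and $1/\epsilon$.

Without a rank bound, even deciding nonemptiness is hard, for the same reason as testing nonsingularity of a matrix polytope [18].

**Proposition 1.** *For systems with integer matrices $A_i,B,C_i$, unrestricted dimensions and $\xi(\mathbb P)=\mathbb X$, deciding poly-Q detectability and deciding poly-Q stabilizability are both co-NP-hard.*

## VII. Conclusions

For polytopic systems with a constant input matrix and weights filling the simplex, poly-Q detectability and stabilizability are decided on faces of dimension $r$ and $m$, respectively. Vertices and edges lead to lossless LMI tests of polynomial size, whereas two-dimensional faces can rule out every lossless test. At any input rank, the stabilizability margin can still be approximated with a known error, and preview can be replaced by nonlinear feedback. Parameter-dependent input matrices and Lyapunov functions outside the poly-quadratic class are not covered.

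## Appendix

### A. Existing results

**Lemma 1** ([19]). *Let $M=M^\top$ and $\Gamma$ be continuous matrix functions on a compact set. If $M$ is positive definite on $\ker\Gamma$ at every point, then $M+\tau\Gamma^\top\Gamma\succ0$ on the whole set for all large $\tau$.*

**Lemma 2** (separation and duality, see [20, Section 5.9]). *Let $F$ be a symmetric-matrix-valued function on a Euclidean space.*

*(a) If $F$ is concave in the semidefinite order and $F(v)\succ0$ has no solution, then some nonzero $Z\succeq0$ satisfies $\operatorname{tr}(ZF(v))\le0$ for all $v$.*

*(b) If $F$ is affine and $F(v)\succ0$ has a solution, then every affine function that is nonnegative on $\{v:F(v)\succeq0\}$ equals $\operatorname{tr}(ZF(v))+c$ for some $Z\succeq0$ and $c\ge0$.*

We also use simultaneous diagonalization. Any $Z,Z'\succeq0$ can be written as
$$Z=\sum_kt_kz_kz_k^\top,\qquad Z'=\sum_k(1-t_k)z_kz_k^\top, \tag{21}$$
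with linearly independent $z_k$ and $t_k\in[0,1]$. The next lemma is a form of the losslessness of scalings for one real parameter [12]. We include a proof.

**Lemma 3.** *For symmetric $F,G,H$, the matrix $M(t)=t^2F+t(1-t)G+(1-t)^2H$ is positive definite on $[0,1]$ if and only if some $X$ satisfies $\left[\begin{smallmatrix}F&\star\\X&H\end{smallmatrix}\right]\succ0$ and $G\succ\operatorname{He}(X)$.*

*Proof.* For sufficiency, evaluate the block matrix at $(tx,(1-t)x)$. Conversely, let $M\succ0$ on $[0,1]$ and suppose that no $X$ exists. Apply Lemma 2(a). The coefficient of $X$ must vanish, so there are $W\succeq0$ and a nonzero $\left[\begin{smallmatrix}Z&W\\W&U\end{smallmatrix}\right]\succeq0$ with $\operatorname{tr}(ZF+WG+UH)\le0$. Apply (21) to $(Z,W)$. Positive semidefiniteness of the block matrix gives $t_k>0$ and $R:=U-\sum_kt_k^{-1}(1-t_k)^2z_kz_k^\top\succeq0$. The trace then equals $\sum_kt_k^{-1}z_k^\top M(t_k)z_k+\operatorname{tr}(RH)>0$, a contradiction. ∎

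**Lemma 4** (real algebra).

*(a) Order $\mathbb Q^4$ lexicographically. The Hahn series $\sum_{\alpha\in\mathbb Q^4}a_\alpha\varepsilon^\alpha$ with real coefficients and well-ordered support form a real closed field $\mathbb H$ (see [16, Section 2]). By Tarski's transfer principle [21, Chapter 5], a first-order sentence about ordered fields, with real coefficients, holds in $\mathbb H$ if it holds in $\mathbb R$.*

*(b) An irreducible real polynomial that changes sign divides every real polynomial vanishing on its real zero set [21, Theorem 4.5.1].*

### B. Proofs

#### Proof of Theorem 1

**From $\mathbb X_r$ to $\mathbb X$.** Suppose that (9) holds. Fix $j$, $\mu\in\mathbb X$ and $x\ne0$, and consider the polytope
$$\{\nu\in\mathbb X: C[\nu]x=C[\mu]x\}.$$
It is defined by $\nu\ge0$ and linear equations of rank at most $r+1$, so its vertices lie in $\mathbb X_r$. On this polytope, $\|C[\nu]x\|^2$ is constant. Hence $x^\top\Phi_j(\nu)x$ is concave there and attains its minimum at a vertex, where it is positive. Thus $\Phi_j\succ0$ on all of $\mathbb X$.

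**(T1.2) $\Rightarrow$ (T1.1).** Write $A,C,P$ for the values at $p_k$, and $P_+=P(p_{k+1})$. Averaging over $j$ gives $A^\top P_+A\prec H:=P+C^\top C$. With (11), $A+LC=AH^{-1}P$, so
$$(A+LC)^\top P_+(A+LC)\prec PH^{-1}P\preceq P.$$
Continuity on the compact set $\mathbb P\times\mathbb P$ gives the uniform margin in (6).

**(T1.1) $\Rightarrow$ (T1.2) for $r$-strict systems.** Given $\mu\in\mathbb X_r$ and $j$, choose $\mathbf p$ with $\xi(p_0)=\mu$ and $\xi(p_1)=\mathbf e_j$. By (6), $P[\mu]-A[\mu]^\top P_jA[\mu]$ is positive definite on $\ker C[\mu]$. Apply Lemma 1 and divide the tuple by $\tau$.

**(T1.2) $\Leftrightarrow$ (T1.3) for $r\le1$.** By the first step, (9) is equivalent to $\Phi_j\succ0$ on $\mathbb X_1$ for all $j$. On an edge,
$$\Phi_j(t\mathbf e_i+(1-t)\mathbf e_l)=t^2\Phi^j_{ii}+t(1-t)\operatorname{He}(\Phi^j_{il})+(1-t)^2\Phi^j_{ll},$$
so Lemma 3 applies. ∎

#### A lemma on stabilizability

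Define
$$\phi_\mu(w)=\min_u\,(w+Bu)^\top P[\mu](w+Bu).$$
This minimum is attained by an input that is linear in $w$. Call $(S_i)$ *decreasing on* $\mathbb Y\subseteq\mathbb X$ if $\phi_\mu(A_ix)<V_i(x)$ for all $i$, $\mu\in\mathbb Y$ and $x\ne0$. The property is invariant under positive scaling.

**Lemma 5.** *(a) For compact $\mathbb Y\subseteq\mathbb X$, the following are equivalent:*

1. *$(S_i)$ is decreasing on $\mathbb Y$;*
2. *$P[\mu]^{-1}-A_iS_iA_i^\top$ is positive definite on $\ker B^\top$ for all $i$ and $\mu\in\mathbb Y$;*
3. *some positive multiple of $(S_i)$, and then every sufficiently small one, satisfies (12) for all $i$ and $\mu\in\mathbb Y$.*

*(b) For every $w$,*
$$\min_u\max_jV_j(w+Bu)=\max_{\mu\in\mathbb X}\phi_\mu(w)=\max_{\mu\in\mathbb X_m}\phi_\mu(w).$$

*Proof.* (a) Completing squares gives
$$y^\top P[\mu]^{-1}y=\min\Big\{\sum_j\mu_jy_j^\top S_jy_j:\ \sum_j\mu_jy_j=y\Big\}, \tag{22}$$
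with minimizer $y_j=P_jP[\mu]^{-1}y$. Evaluating $\Psi_i(\mu)$ at the vector with blocks $\mu_jy_j$ shows that (12) is equivalent to
$$P[\mu]^{-1}+BB^\top\succ A_iS_iA_i^\top. \tag{23}$$

Under statement 1, a linear minimizer $u=Kx$ satisfies $(A_i+BK)^\top P[\mu](A_i+BK)\prec P_i$. Equivalently, $(A_i+BK)S_i(A_i+BK)^\top\prec P[\mu]^{-1}$, which gives statement 2. Lemma 1 and (23) then give statement 3.

To return to statement 1, we use a computation from [1]. If $P,P_+\succ0$, $H:=P_+^{-1}+BB^\top\succ AP^{-1}A^\top$ and $K=-B^\top H^{-1}A$, then
$$(A+BK)^\top P_+(A+BK)=A^\top H^{-1}P_+^{-1}H^{-1}A\preceq A^\top H^{-1}A\prec P. \tag{24}$$
Apply this with $(A,P,P_+)=(A_i,P_i,P[\mu])$.

(b) Every $\phi_\mu(w)$ is at most the left-hand side. The coercive convex function $\max_jV_j$ has a minimizer $\bar x$ on $w+\operatorname{im}B$. By optimality, zero is a convex combination of the vectors $B^\top P_j\bar x$, where $j$ ranges over the indices attaining the maximum. These vectors lie in a space of dimension $\operatorname{rank}B$. By Carathéodory's theorem, the weights $\mu$ can be chosen in $\mathbb X_m$. Then $B^\top P[\mu]\bar x=0$, so $\phi_\mu(w)=\bar x^\top P[\mu]\bar x=\max_jV_j(\bar x)$. ∎

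#### Proof of Theorem 2

By Lemma 5, each of (T2.2) and (T2.3) is equivalent to being decreasing on $\mathbb X_m$, and also to being decreasing on $\mathbb X$.

**(T2.3) $\Rightarrow$ (T2.1).** After scaling, (23) holds on $\mathbb X$. Hence
$$\begin{bmatrix}P_i&\star\\A_i&P(p_{k+1})^{-1}+BB^\top\end{bmatrix}\succ0\quad\text{for all }i.$$
Average with weights $\xi_i(p_k)$, take a Schur complement and apply (24). By compactness, (15) achieves (6).

**(T2.1) $\Rightarrow$ (T2.2) for $m$-strict systems.** Use (6) with $\xi(p_0)=\mathbf e_i$ and $\xi(p_1)=\mu\in\mathbb X_m$. It shows that the tuple is decreasing on $\mathbb X_m$.

**(T2.3) $\Leftrightarrow$ (T2.4) for $m\le1$.** It suffices to show that (T2.4) is equivalent to being decreasing on $\mathbb X_1$. Fix $i$ and $j<l$. With $K=Y_{ijl}P_i$, (14) reads
$$F_h(K):=P_i-(A_i+BK)^\top P_h(A_i+BK)\succ0,\qquad h\in\{j,l\}.$$
Averaging these two inequalities gives decrease on the edge joining $\mathbf e_j$ and $\mathbf e_l$.

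Conversely, assume decrease on this edge, and suppose that no such $K$ exists. By Lemma 2(a), there are $Z,Z'\succeq0$, not both zero, with
$$\operatorname{tr}(ZF_j(K))+\operatorname{tr}(Z'F_l(K))\le0\quad\text{for all }K.$$
Use (21) and put $\mu^k=t_k\mathbf e_j+(1-t_k)\mathbf e_l$. The $z_k$ are independent, so one matrix $K$ maps every $z_k$ to an input attaining $\phi_{\mu^k}(A_iz_k)$. For this $K$, the left-hand side equals
$$\sum_k\big(V_i(z_k)-\phi_{\mu^k}(A_iz_k)\big)>0,$$
a contradiction. ∎

#### Proof of Theorem 3

**(T3.1) and the converse.** The left-hand side of (13) is a finite convex function of $x$, homogeneous of degree two. Compactness of the unit sphere gives $\rho\in(0,1)$ with
$$V_j(A_ix+B\kappa_i(x))\le\rho V_i(x)\quad\text{for all }i,j,x. \tag{25}$$
Convexity of $V_j$ and averaging over $i$ and $j$ prove (T3.1). The converse follows by taking $\xi(p_0)=\mathbf e_i$ and letting $\xi(p_1)$ range over the vertices.

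**(T3.2).** If $N=2$, use (14). If $m=N-1$, let $\mu=\mathbf 1/N$. Then $P_j\preceq NP[\mu]$, so a linear minimizer for $\phi_\mu(A_ix)$ gives (18).

Now let $m=\operatorname{rank}B$ and fix $i$. Inequality (18) is equivalent to $(A_i+BK_i)S_i(A_i+BK_i)^\top\prec(m+1)S_j$ for all $j$. Suppose that this has no solution. Take multipliers $Z_j$ from Lemma 2(a), normalize them by $\sum_j\operatorname{tr}(Z_jS_j)=1$, and split them into rank-one terms. We obtain a random vector $y$ with finitely many values, each satisfying $y^\top S_jy=1$ for some $j$, such that
$$\mathbb E\|g\|^2\ge m+1\quad\text{for all }K,\qquad g:=S_i^{1/2}(A_i+BK)^\top y.$$
Choose $K$ minimizing this expectation. With $\eta=B^\top y$, the normal equations give $\mathbb E[g\eta^\top]=0$.

Express $\eta$ in a basis of the span of its values, which has dimension $d\le m$. Take independent copies $(y_l,\eta_l,g_l)$, $l=0,\dots,d$, and set $c_l=(-1)^l\det[\eta_k]_{k\ne l}$, with $c_0=1$ if $d=0$. Then $\mathbb Ec_l^2>0$, and $\bar y=\sum_lc_ly_l$ lies in $\ker B^\top$. If $V_i(x)=1$, then (25) and the Cauchy–Schwarz inequality give
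$$\bar y^\top A_ix=\bar y^\top(A_ix+B\kappa_i(x))\le\sqrt\rho\sum_l|c_l|.$$
Maximizing over such $x$ yields
$$\Big\|\sum_lc_lg_l\Big\|^2=\|S_i^{1/2}A_i^\top\bar y\|^2\le\rho(d+1)\sum_lc_l^2.$$
For $k\ne l$, neither $c_l$ nor $g_k$ depends on $y_l$, while $c_k$ is linear in $\eta_l$. Averaging first over $y_l$ gives $\mathbb E[c_lc_kg_l^\top g_k]=0$. The left-hand side therefore has expectation $\mathbb E\|g\|^2\sum_l\mathbb Ec_l^2$. Hence $\mathbb E\|g\|^2\le\rho(m+1)<m+1$, a contradiction. ∎

#### Proof of Remark 1

By a Schur complement, the LMIs of [1, Theorem 3] provide matrices $X_i$ with
$$X_i^\top P_jX_i\prec\operatorname{He}(X_i)+BB^\top-A_iS_iA_i^\top\quad\text{for all }i,j. \tag{26}$$
Then $G=X_i+BB^\top$ satisfies $\operatorname{He}(G)\succ0$ and is invertible. Set $K_i=-B^\top G^{-1}A_i$. For $x\ne0$ and $y=G^{-1}A_ix$, we have $(A_i+BK_i)x=X_iy$. If $y\ne0$, then
$$V_j(X_iy)<2y^\top A_ix-y^\top A_iS_iA_i^\top y\le V_i(x).$$
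If $y=0$, then $V_j(X_iy)=0<V_i(x)$. Thus (16) holds.

For [1, (T4.4)], with its slack matrices $Z_i$, evaluate the LMI at $(-A_i^\top y,\,y,\,-P_jZ_iy)$ with $y\in\ker B^\top$. This shows that $\operatorname{He}(Z_i)-Z_i^\top P_jZ_i-A_iS_iA_i^\top$ is positive definite on $\ker B^\top$. Lemma 1 and a common scaling of $(S_i,Z_i)$ give (26). ∎

#### Proof of Theorem 4

**The bounds.** Lemma 5 gives $\gamma^\star\le\gamma_q$. Since (16) implies (13), we have $\gamma_{\rm lin}\le\gamma^\star$. Dividing $A_i$ and $K_i$ in (18) by $\sqrt{m+1}$ gives the last bound in (19).

For $\mu\in\mathbb X_m$, the integers $\lceil(q-m)\mu_j\rceil$ have sum less than $(q-m)+(m+1)$, hence at most $q$. Increase a nonzero one until the sum is $q$, and divide by $q$. The resulting grid point $\nu$ satisfies $(1-m/q)\mu\le\nu$ entrywise, so $(1-m/q)\phi_\mu\le\phi_\nu$. A tuple that is decreasing on the grid at $\gamma$ is therefore decreasing on $\mathbb X_m$ at $\gamma\sqrt{1-m/q}$. Lemma 5 gives the first bound.

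**Sharpness.** Let $N=m+1$, $\xi(\mathbb P)=\mathbb X$ and $x=(z,v)\in\mathbb R\times\mathbb R^m$. Set $A_jx=(z+g_j^\top v,0)$ and $Bu=(0,u)$. Here $g_1,\dots,g_m$ are the standard basis vectors and $g_N=-\delta\mathbf 1$ with $\delta>0$. Some constant weight $\mu$ has $g[\mu]=0$ and gives $z_{k+1}=\gamma z_k$. Hence $\gamma^\star\le1$.

For each grid point $\nu$, there is $v_\nu$ with
$$\sum_j\nu_j(1+g_j^\top v_\nu)^2\le\beta:=\max\{0,1-m/q\}\,(1+m\delta)^2.$$
Indeed, if some $\nu_j$ vanishes, the sum can be made zero because any $m$ of the $g_j$ are independent. Otherwise $q>m$ and $\nu_N\le1-m/q$, so $v_\nu=-\mathbf 1$ works.

Take $V_j(x)=(z+g_j^\top v)^2+\epsilon\|x\|^2$. The input $u=\gamma(z+g_i^\top v)v_\nu$ gives
$$\phi_\nu(\gamma A_ix)\le\gamma^2\big(\beta+\epsilon(1+\|v_\nu\|^2)\big)(z+g_i^\top v)^2.$$
If $\gamma^2\beta<1$ and $\epsilon>0$ is small, the tuple is decreasing on the grid. Thus $\gamma_q\ge\beta^{-1/2}$, which is infinite for $q\le m$. For $q>m$, let $\delta\to0$. ∎

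#### A cone without an LMI representation

Let $E_j\in\mathbb R^{2\times6}$, $j=1,2,3$, select the $j$th pair of coordinates. With $N=3$, define
$$\mathcal K=\{Q=Q^\top:\ h^\top Qh>0\text{ whenever }h\ne0\text{ and }E[\mu]h=0\text{ for some }\mu\in\mathbb X\}.$$

**Lemma 6.** *There are no affine maps $Q(\cdot)$ and $F(\cdot)$ with $\mathcal K=\{Q(v):F(v)\succeq0\}$.*

The scaling by Hahn series in Step 2 adapts [16, Proposition 3.11]. Step 3 adapts the odd-cycle argument for the Horn form recalled in [16, Example 3.4]. The results of [16] concern all nonnegative polynomials with a given support, so we give a direct proof for $\mathcal K$.

*Proof.* **Step 1: a family in $\mathcal K$.** Let
$$\Theta(t)=t_1^2+t_2^2+t_3^2-2(t_1t_2+t_1t_3+t_2t_3).$$
For $\theta\in\mathbb R^4_{>0}$, define a symmetric matrix $Q_\theta$ by $h^\top Q_\theta h=\Theta(t)$, where $t_j=\theta_j\,[\,1\ \ \theta_4\,]E_jh$. If $E[\mu]h=0$, then $\sum_j\mu_jt_j/\theta_j=0$, so $t_it_j\le0$ for some $i\ne j$. With $l$ the remaining index,
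$$\Theta(t)=(t_i+t_j-t_l)^2-4t_it_j\ge0.$$
Hence $Q_\theta+\delta I\in\mathcal K$ for all $\delta>0$.

For $\zeta\in\mathbb R^4_{>0}$, put
$$h(\zeta)=(-2\zeta_1,\ \zeta_1\zeta_4,\ \zeta_2,\ -\zeta_2\zeta_4,\ \zeta_3,\ 0).$$
Since $\sum_jE_jh(\zeta)/\zeta_j=0$, every form in $\mathcal K$ is positive at $h(\zeta)$. Moreover,
$$h(\zeta)^\top Q_\theta h(\zeta)=f(\theta\circ\zeta),\qquad f(z):=\Theta\big(z_1w_1(z_4),\,z_2w_2(z_4),\,z_3w_3(z_4)\big), \tag{27}$$
where $w_1(s)=s-2$, $w_2(s)=1-s$ and $w_3(s)=1$.

**Step 2: a representation makes $f$ a sum of squares with rational exponents.** Suppose that the affine maps exist. Restrict $v$ to the affine hull of the solution set and remove the common kernel of $F$ on that hull. Then $F$ is positive definite at any relative interior point of the solution set. Append a diagonal entry $1$ to $F$, to absorb the constant in Lemma 2(b). That lemma and Step 1 give two statements:

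- For every $\zeta>0$, some square matrix $G$ satisfies $h(\zeta)^\top Q(v)h(\zeta)=\operatorname{tr}(G^\top F(v)G)$ for all $v$.
- For all $\theta>0$ and $\delta>0$, some $v$ and square matrix $R$ satisfy $Q(v)=Q_\theta+\delta I$ and $F(v)=R^\top R$.

Both hold over $\mathbb H$ by Lemma 4(a). Apply them with $\theta=(\varepsilon_1,\dots,\varepsilon_4)$, $\zeta=(\varepsilon_1^{-1},\dots,\varepsilon_4^{-1})$ and $\delta=\varepsilon^\beta$. Choose $\beta\in\mathbb Q^4$ so large that $\delta\|h(\zeta)\|^2$ has only positive exponents.

For real $z\in\mathbb R^4_{>0}$, the map
$$\sigma_z:\ \sum a_\alpha\varepsilon^\alpha\mapsto\sum a_\alpha z^\alpha\varepsilon^\alpha$$
is an automorphism of $\mathbb H$ fixing $\mathbb R$. Hence $Q(\sigma_zv)=Q_{z\circ\theta}+z^\beta\delta I$ and $F(\sigma_zv)=(\sigma_zR)^\top\sigma_zR$. The first statement, applied to $\sigma_zv$, and (27) give
$$f(z)+z^\beta\delta\|h(\zeta)\|^2=\sum_{k,l}\big((\sigma_zR)G\big)_{kl}^2.$$
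Leading terms of squares cannot cancel, so no entry of $(\sigma_zR)G$ has a negative exponent. Therefore $f(z)$ is the sum of the squares of the constant terms of these entries.

For $a,b\in\mathbb H$, the constant term of $\sigma_z(a)b$ is $\sum_\alpha a_\alpha b_{-\alpha}z^\alpha$. The contributing indices form a set that is well ordered in both directions, hence finite. Thus $f=\|g\|^2$ on $\mathbb R^4_{>0}$, where each entry of $g$ is a finite sum of monomials with rational exponents.

**Step 3: no such $g$ exists.** Substitute $z_k=s_k^d$, where $d$ clears all denominators. The entries of $g$ become Laurent polynomials. They are in fact polynomials, because their squares sum to a polynomial and the lowest powers of any variable cannot cancel. So $f(s_1^d,\dots,s_4^d)=\|g\|^2$ is a polynomial identity.

Fix $i<j\le3$, let $l\le3$ be the remaining index, and set $s_l=0$. Then $\|g\|^2=\ell_{ij}^2$, where
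$$\ell_{ij}=s_i^dw_i(s_4^d)-s_j^dw_j(s_4^d).$$
As a polynomial in $s_j$, this has coprime coefficients. It is irreducible by Eisenstein's criterion, at the prime $s_4-2^{1/d}$ if $i=1$ and at $s_4-1$ if $i=2$. It also changes sign, since $w_iw_j>0$ at one of the points $\frac12,\frac32,3$.

By Lemma 4(b), $g=\ell_{ij}b_{ij}$ on $s_l=0$ for some polynomial vector $b_{ij}$. As $\|b_{ij}\|^2=1$, this vector is constant. Comparing these expressions where two of $s_1,s_2,s_3$ vanish gives
$$b_{12}=b_{13},\qquad b_{13}=b_{23},\qquad b_{23}=-b_{12}.$$
Hence $b_{12}=0$, a contradiction. ∎

#### Proof of Theorem 5

Suppose that a system has a lossless test. Multiplying the constant terms by a new positive variable gives LMIs whose solutions project exactly onto $\mathcal D$, or onto $\mathcal S$. Each strict inequality $M\succ0$ can be replaced by $\left[\begin{smallmatrix}M&I\\I&W\end{smallmatrix}\right]\succeq0$ with a new variable $W$. By Lemma 6, it therefore suffices to obtain $\mathcal K$ as a projection of a linear section of the cone concerned.

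**(T5.1).** Let $x=(h,h')\in\mathbb R^6\times\mathbb R^6$, $A_jx=(0,h)$ and $C_jx=E_jh$. Consider the tuples $P_j=\operatorname{diag}\{\tau I+Q,\tau I\}$. By Theorem 1 and Lemma 1, such a tuple lies in $\mathcal D$ exactly when it is positive definite and
$$h^\top Qh+\tau\|h'\|^2>0\quad\text{whenever }x\ne0\text{ and }E[\mu]h=0\text{ for some }\mu\in\mathbb X.$$
This holds for some $\tau$ if and only if $Q\in\mathcal K$.

**(T5.2).** Let $x=(z,z',v)\in\mathbb R^6\times\mathbb R^6\times\mathbb R^2$, $A_jx=(z',0,0)$ and $Bu=(0,0,u)$. For $y=(h,h',\eta)$, define $S_j$, linearly in $(Q,\tau)$, by
$$y^\top S_jy=h^\top(\tau I+Q)h+\tau\|h'\|^2+\tau\|\eta-E_jh\|^2.$$
Then $y^\top A_iS_iA_i^\top y=\tau\|h\|^2$. By Theorem 2 and Lemma 5(a), the tuple lies in $\mathcal S$ exactly when it is positive definite and
$$y^\top P[\mu]^{-1}y>\tau\|h\|^2\quad\text{for all }\mu\in\mathbb X\text{ and }y=(h,h',0)\ne0. \tag{28}$$

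Suppose that this holds, and let $E[\mu]h=0$ with $h\ne0$. The vectors $y_j=(h,0,E_jh)$ average to $(h,0,0)$. So (22) and (28) give $h^\top Qh>0$, and $Q\in\mathcal K$.

Conversely, let $Q\in\mathcal K$ and $\tau>\|Q\|$, so that $S_j\succ0$. Take any $y_j=(h_j,h_j',\eta_j)$ with $\sum_j\mu_jy_j=y=(h,h',0)$, and put
$$\Delta=\sum_j\mu_j\big(\|h_j-h\|^2+\|\eta_j-E_jh_j\|^2\big).$$
Since $E[\mu]h=\sum_j\mu_j\big(E_j(h-h_j)-(\eta_j-E_jh_j)\big)$, we have $\|E[\mu]h\|^2\le2\Delta$. Expanding around the averages gives
$$\sum_j\mu_jy_j^\top S_jy_j\ge h^\top(\tau I+Q)h+\tau\|h'\|^2+(\tau-\|Q\|)\Delta.$$
By (22),
$$y^\top P[\mu]^{-1}y-\tau\|h\|^2\ge h^\top Qh+\tfrac12(\tau-\|Q\|)\|E[\mu]h\|^2+\tau\|h'\|^2.$$
For large $\tau$, Lemma 1 makes the right-hand side positive for all $\mu$ and $y\ne0$. Thus the tuple lies in $\mathcal S$ for some $\tau$ if and only if $Q\in\mathcal K$.

The final assertions follow by combining these examples with Theorems 1 and 2. ∎

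#### Derivation of Table I

The first row follows from the second and Remark 1.

**Lower bounds.** Let $\gamma<c\le4/3$, and take
$$V_j=c^2(v-b_j^\top z)^2+\epsilon\|x\|^2\ \ (j\le3),\qquad V_4=\|z\|^2+\epsilon\|x\|^2.$$
Write $(z_+,u)$ for the next state. All inputs used below satisfy $|u|\le\|z_+\|$.

At a vertex $j\le3$, the input $u=b_j^\top z_+/4$ gives $|u-b_l^\top z_+|=\frac34\|z_+\|$ for all $l\le3$. Hence $\max_lV_l(z_+,u)\le(1+2\epsilon)\|z_+\|^2<V_j(x)$ for $x\neq0$ and small $\epsilon>0$.

At vertex $4$, we can achieve $|u-b_l^\top z_+|\le\omega\|z_+\|$ for $l\le3$ with:

- $\omega=1$, using the linear input $u=0$;
- $\omega=\sqrt3/2$, using the midpoint of the largest and smallest $b_l^\top z_+$;
- $\omega=0$, if $u$ may depend on the next vertex $l$, as (3) allows.

Decrease follows for small $\epsilon$ if $\frac34\gamma\max\{1,c\omega\}<1$. Letting $c\downarrow\gamma$ gives the three lower bounds.

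**Upper bounds.** Condition (3) with $i=j=4$ requires $\frac34\gamma<1$.

Rotating $z$ through $120^\circ$ permutes the first three vertices and fixes $A_4$ and $B$. Average a solution of (14) or (16) over this symmetry and rescale it. We may then assume that $S_4=\operatorname{diag}\{I,s\}$ and, for (16), that $K_4(z,0)=0$ for all $z$.

Start from $x_0=(z,0)$ with $\|z\|=1$, and apply the vertex sequence $4,j,4$ with $j\le3$. Use the feedback (17) for (14), and the linear gain for (16). Since $\|z_2\|^2\le V_4(x_2)<V_4(x_0)=1$,
$$\gamma\,\big|u_0-\tfrac34\gamma\, b_j^\top z\big|<1,$$
where $u_0$ does not depend on $j$. For (16), we have $u_0=0$, and $z=b_1$ gives $\gamma^2<4/3$. For (14), take $z=(b_1-b_2)/\sqrt3$, so that $b_1^\top z=-b_2^\top z=\sqrt3/2$. The inequalities for $j=1,2$ then give $\gamma^2<(4/3)^{3/2}$. ∎

#### Proof of Proposition 1

The NP-complete problem PARTITION asks, for integers $a_1,\dots,a_n$, whether $\sum_ja_j\sigma_j=0$ for some signs $\sigma_j$. Let $N=2n$ and $h=(h_0,\dots,h_n)$. Define $G[\mu]h$ by stacking $\sum_ja_jh_j$ and, for $j=1,\dots,n$,
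$$\mu_j(h_j-h_0),\qquad \mu_{n+j}(h_j+h_0),\qquad (n\mu_j+n\mu_{n+j}-1)h.$$
This is affine in $\mu$ and has integer vertex matrices $G_i$ of polynomial size. If $G[\mu]h=0$ with $h\ne0$, then $\mu_j+\mu_{n+j}=1/n$ and $h_j=\pm h_0\ne0$, which solves the instance. Conversely, any solution gives such a pair $(\mu,h)$. So the instance is unsolvable exactly when $G[\mu]$ is injective on all of $\mathbb X$.

For detectability, take $A_i=I$ and $C_i=G_i$. Injectivity gives (9) with $P_i=I$. Otherwise, some constant weight leaves an unobservable eigenvalue $1$.

For stabilizability, take $A_i(z,v)=(z+G_i^\top v,0)$ and $Bu=(0,u)$. If $G[\mu]h=0$ with $h\ne0$, then $h^\top z$ is conserved at that constant weight, which excludes stabilization. Otherwise, let $V_j=\|z+G_j^\top v\|^2+\|v\|^2$. Then
$$\sum_j\mu_jV_j(z,v)=\|z\|^2+2v^\top G[\mu]z+O(\|v\|^2),$$
so $\phi_\mu((z,0))<\|z\|^2$ for $z\ne0$. Since $\|A_ix\|^2\le V_i(x)$ and $V_i$ is positive definite, the tuple is decreasing on $\mathbb X$. Lemma 5 and Theorem 2 give poly-Q stabilizability. ∎
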